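# Cluster randomization under strong peer effects: A sharp threshold for bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph cluster randomization is meant to reduce the bias that peer effects cause in network experiments. Existing bounds on the remaining bias assume that interference is linear, local or decaying, or that peer effects are weak. This paper gives a bound that does not depend on the strength of peer effects, the degrees or the time horizon. Behaviors are binary and monotone in treatment and peer behavior, shocks are independent, and responses satisfy a condition called diminishing shares, with a positive floor of spontaneous activity. The condition covers submodular contagion with spontaneous adoption and many S-shaped responses. The bias is at most an explicit constant times the largest probability that an edge is cut, and it falls geometrically in the exposure radius used in the analysis.

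For the probit dynamics of Eckles, Karrer and Ugander, we obtain two exact classifications. The worst-case bias vanishes with the cut probability if and only if the permitted utilities do not extend both below $-\sqrt{\pi/2}$ and above $\sqrt{\pi/2}$. Clustering is guaranteed not to increase bias if and only if they avoid $(-1,1)$.

## 1. Introduction

When people respond to what their peers do, treating one person can change behavior anywhere in a network. An experimenter deciding whether to treat everyone wants the average treatment effect (ATE)

$$
\tau=\frac1N\sum_i \mathrm E\,[Y_i(\mathbf 1)-Y_i(\mathbf 0)],
$$

where $Y_i(z)$ is the outcome of vertex $i$ under the assignment vector $z$. One experiment cannot contain both global assignments. The usual remedy is to assign whole clusters to the same condition while cutting few edges.

Eckles, Karrer and Ugander (2014), hereafter EKU, asked how well this works when interference is generated by peer effects. They proved that clustering does not increase bias in a monotone linear model. They studied a nonlinear probit model of repeated choice by simulation. For that model two questions remained. Does a small cut imply a small bias? Can clustering be worse than independent assignment?

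The first question is hard because peer effects can amplify a disturbance at a cluster boundary. A Lipschitz argument controls this when peer effects are weak, but otherwise gives a bound that grows exponentially with the horizon. We instead write the probability that a vertex is active as a sum over paths of influence. The weight of a path can only fall when treatment is added off the path. This lets us bound contamination in any experiment using the paths under global treatment and global control, which do not depend on the design.

Section 2 sets out the model and proves the resulting bound, whose constant is asymptotically attained. Section 3 answers both questions for the probit model, in the worst case over networks and horizons. The answers depend only on the range permitted for a vertex's probability of acting, given its treatment and its neighbors' behavior:

- A small cut probability forces a small bias unless this range extends both below about 10.5% and above about 89.5%. In particular, a baseline probability above the lower value suffices for peer effects of every strength. If the range does extend beyond both values, the bias can stay bounded away from zero on ring lattices with arbitrarily small cuts.
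- Clustering is guaranteed not to increase bias exactly when the range lies below about 15.9% or above about 84.1%.

### 1.1 Related work

Ugander et al. (2013) analyze graph cluster randomization under neighborhood exposure models, and Ugander and Yin (2023) randomize the partition. Viviano et al. (2023) optimize clusters for local spillovers. Kandiros, Harshaw and Sävje (2026) bound minimax risk under neighborhood interference, and Faridani and Niehaus (2022) derive rates under an assumed spatial decay. Leung (2022) derives decay from behavioral models by restricting the strength of peer effects. Pouget-Abadie et al. (2018) use monotonicity to sign the bias and to compare clusterings experimentally.

For threshold models of contagion (Kempe, Kleinberg and Tardos, 2003), Mossel and Roch (2010) show that local submodularity implies global submodularity. Chen et al. (2018) extend this to higher differences on acyclic networks, and Chen (2026) to all networks. We use a result of Chen et al. in Section 3.3 only. Our main bound does not require submodularity.

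Several ingredients have counterparts elsewhere. Diminishing shares is the cross-monotonicity condition of cost sharing (Sprumont, 1990; Moulin and Shenker, 2001). The path expansion is in the spirit of random walk representations of spin systems (Brydges, Fröhlich and Spencer, 1982). Sublinearity is a classical route to unique equilibria of deterministic monotone maps (Krasnosel'skii, 1964). Our counterexample combines mean-field multiplicity of equilibria (Brock and Durlauf, 2001) with invasion along a line (Weinberger, 1982; Morris, 2000).

## 2. Model of experiments in networks

The network $G$ is finite and undirected, with $N$ vertices. Vertex $i$ has neighbor set $\delta(i)$ and degree $k_i\ge1$. Write $B_r(i)$ for the set of vertices within $r$ hops of $i$.

### 2.1 Design: Treatment assignment

A *cluster design* draws a partition $\Pi$ of the vertices and then treats each cluster independently with probability $q\in(0,1)$. Its *cut probability* is the maximum, over edges, of the probability that $\Pi$ separates the two endpoints. Independent assignment is the cluster design with singleton clusters.

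A *ring lattice* places the vertices on a cycle and joins each to the $k$ nearest on either side. Dividing it into arcs of $\ell k$ vertices, with a uniformly random rotation, gives cut probability at most $1/\ell$. Fixed partitions are treated in Section 3.2.

### 2.2 Outcome generation

Vertex $i$ has a *rule* $p_i(z_i,A)\in[0,1]$. This is its probability of acting when its treatment is $z_i$ and its set of active neighbors is $A$. Rules may differ arbitrarily between vertices. Throughout, they are nondecreasing in $A$ and satisfy

$$
0\le p_i(1,A)-p_i(0,A)\le b .
$$

Thus $b$ bounds the direct effect. We consider two processes. In both, the thresholds $\theta$ are independent, uniform on $(0,1)$, and independent of the design.

- *Repeated choice.* Start from any fixed state. At time $t=1,\dots,T$, vertex $i$ is active if $\theta_{i,t}\le p_i(Z_i,A)$, where $A$ is its set of neighbors active at time $t-1$. The outcome $Y_i$ is its state at time $T$.
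- *Permanent adoption.* Start with no adopters. Vertex $i$ adopts once $\theta_i\le p_i(Z_i,A)$, where $A$ is its set of neighbors that have adopted. The outcome $Y_i$ is its final state.

For fixed thresholds, $Y_i(z)$ is nondecreasing in $z$. Put $f_i(z)=\mathrm E\,Y_i(z)$.

**Definition.** A set function $p$ has *diminishing shares with floor* $\varepsilon\in(0,1)$ if

$$
p(A)=a_0(A)+\sum_{j\in A}a_j(A), \tag{1}
$$

where $a_0\ge\varepsilon$, each $a_j\ge0$ is defined on the sets containing $j$, and all these functions are nonincreasing in $A$.

In words, credit for an action can be divided between the vertex and its active neighbors, and nobody's share grows when another neighbor becomes active.

Every nondecreasing submodular $p$ with $p(\emptyset)\ge\varepsilon$ qualifies. Order the neighbors, take $a_0=p(\emptyset)$, and let $a_j(A)$ be the marginal contribution of $j$ to the members of $A$ that precede it. This covers the independent cascade and linear threshold models with spontaneous adoption, whatever their transmission strengths. Section 3 gives examples that are not submodular.

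### 2.3 Analysis and estimation

For a cluster design and an exposure radius $r\ge0$, consider the estimand

$$
\tau_r=\frac1N\sum_i \mathrm E_\Pi\Big\{\mathrm E[Y_i\mid \Pi,\ Z=1\text{ on }B_r(i)]-\mathrm E[Y_i\mid \Pi,\ Z=0\text{ on }B_r(i)]\Big\}.
$$

For $r=0$ this is the difference-in-means estimand of EKU,

$$
\tau_0=\frac1N\sum_i\big\{\mathrm E[Y_i\mid Z_i=1]-\mathrm E[Y_i\mid Z_i=0]\big\},
$$

which is also defined for other designs. The case $r=1$ is full neighborhood exposure. By monotonicity, the bias $\tau-\tau_r$ is a sum of two nonnegative terms, one from each arm.

#### 2.3.1 Bias reduction through design and analysis

**Theorem 2.1.** *In either process, suppose that every $p_i(0,\cdot)$ and $p_i(1,\cdot)$ has diminishing shares with floor $\varepsilon$. Then for every cluster design with cut probability at most $\rho$ and every $r\ge0$,*

$$
0\le\tau-\tau_r\le \frac{b\,\rho\,(1-\varepsilon)^{r+1}}{\varepsilon^2}. \tag{2}
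$$

*For $r=0$, the same bound holds for any design with $\Pr(Z_i=1)=q$ for all $i$ and $\operatorname{Corr}(Z_i,Z_j)\ge1-\rho$ on every edge.*

We first put the two processes in a common form. In permanent adoption, a *site* is a vertex, and its *inputs* are its neighbors. In repeated choice, a site is a pair $(i,t)$, with inputs $(j,t-1)$ for $j\in\delta(i)$. Sites with $t=1$ have no inputs and a constant rule, which we take as their $a_0$.

Fix the assignment. Each site $v$ then has a rule $p_v$ with shares $a_{v,0}$ and $a_{v,u}$, all depending on a set of sites only through the inputs of $v$. The set $X$ of active sites is the least solution of

$$
X=\{v:\theta_v\le p_v(X)\}.
$$

For disjoint sets $O,P$, let $X[O,P]$ be the least solution when sites in $O$ are held inactive and sites in $P$ are held active. It does not depend on the thresholds of held sites. It grows when rules increase, or when a site changes from held inactive to free, or from free to held active.

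For a free site $u$ we have

$$
u\in X[O,P]\iff \theta_u\le p_u\big(X[O\cup\{u\},P]\big), \tag{3}
$$

$$
u\in X[O,P]\ \Longrightarrow\ X[O,P]=X[O,P\cup\{u\}]. \tag{4}
$$

If the inequality in (3) holds, $u$ is active by monotonicity. If it fails, $X[O\cup\{u\},P]$ also solves the system with $u$ free, so the least solution omits $u$. For (4), the set $X[O,P]$ solves the system with $u$ held active. This gives one inclusion, and monotonicity gives the other.

Fix a site $x$. A *path* of length $|\omega|=n$ is a sequence $\omega=(v_0,\dots,v_n)$ of distinct sites, where $v_0=x$ and each $v_{s+1}$ is an input of $v_s$. Define

$$
X^\omega_s=X\big[\{v_0,\dots,v_s\},\{v_{s+1},\dots,v_n\}\big],\qquad
W(\omega)=\prod_{s=0}^{n-1}a_{v_s,v_{s+1}}(X^\omega_s),
$$

$$
M(\omega)=\mathrm E\big[W(\omega)\,p_{v_n}(X^\omega_n)\big],\qquad
\pi(\omega)=\mathrm E\big[W(\omega)\,a_{v_n,0}(X^\omega_n)\big].
$$

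We regard $\pi$ as a measure on paths.

**Lemma 2.2 (Path expansion).** *The total mass of $\pi$ is $\Pr(x\in X)$. The paths that begin with $\omega$, including $\omega$ itself, have mass $M(\omega)$. Moreover,*

$$
\sum_{|\omega|=n}M(\omega)\le(1-\varepsilon)^n. \tag{5}
$$

*Proof.* By (3), the path of length zero has $M=\Pr(x\in X)$.

Expand $p_{v_n}(X_n^\omega)$ in the definition of $M(\omega)$ using (1). The term $a_{v_n,0}$ contributes $\pi(\omega)$. Inputs that lie on $\omega$ contribute nothing, because they are held inactive. Any other input $u$ contributes

$$
\mathrm E\big[W(\omega)\,a_{v_n,u}(X^\omega_n);\ u\in X^\omega_n\big].
$$

Let $\omega u$ be the extended path. On the event $u\in X_n^\omega$, monotonicity gives $u\in X^\omega_s$ for every $s\le n$. By (4), $X_s^\omega=X_s^{\omega u}$ for these $s$, so the integrand equals $W(\omega u)$.

By (3), the event is $\{\theta_u\le p_u(X^{\omega u}_{n+1})\}$. Neither $W(\omega u)$ nor $X^{\omega u}_{n+1}$ depends on $\theta_u$. Integrating over $\theta_u$ shows that the contribution is $M(\omega u)$. Therefore

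$$
M(\omega)=\pi(\omega)+\sum_u M(\omega u).
$$

Paths have bounded length, so iterating proves the first two claims. Finally,

$$
\pi(\omega)\ge\varepsilon\,\mathrm E\,W(\omega)\ge\varepsilon M(\omega). \tag{6}
$$

Hence $\sum_uM(\omega u)\le(1-\varepsilon)M(\omega)$, which gives (5). ∎

Now let $x$ be the site that records $Y_i$, and indicate the assignment by a superscript.

**Lemma 2.3 (Comparison).** *Let $z\le z'$, and let $S$ be the set of sites whose vertices are treated in $z'$ but not in $z$. Then*

$$
f_i(z')-f_i(z)\ \le\ \frac b\varepsilon\,\pi^z(\omega\text{ meets }S)\ \le\ \frac b\varepsilon\,\pi^{z'}(\omega\text{ meets }S).
$$

*Proof.* Use the same thresholds for both assignments. Unprimed objects refer to $z$ and primed objects to $z'$. Then $X_s^\omega\subseteq X_s'^{\,\omega}$ for all $\omega$ and $s$.

Repeat the expansion of Lemma 2.2 in the primed system, but split its rules using the unprimed shares:

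$$
p'_v(A)=\big\{a_{v,0}(A)+p'_v(A)-p_v(A)\big\}+\sum_{u\in A}a_{v,u}(A).
$$

The recursion used only such an identity and the monotonicity of the rules, so

$$
f_i(z')=\sum_\omega \mathrm E\Big[\big(a_{v_n,0}+p'_{v_n}-p_{v_n}\big)(X_n'^{\,\omega})\prod_{s<n}a_{v_s,v_{s+1}}(X_s'^{\,\omega})\Big].
$$

Shares are nonincreasing, and $0\le p'_v-p_v\le b\,\mathbf 1\{v\in S\}$. It follows that

$$
f_i(z')\le f_i(z)+b\sum_{\omega:\,v_n\in S}\mathrm E\,W(\omega).
$$

The first inequality now follows from (6).

A path that avoids $S$ uses the same share functions in both systems, evaluated at larger sets in the primed one. So $\pi^{z'}(\omega)\le\pi^z(\omega)$ for such a path. The total masses satisfy $f_i(z')\ge f_i(z)$. Subtracting the mass of the paths that avoid $S$ gives the second inequality. ∎

*Proof of Theorem 2.1.* Suppose $z=1$ on $B_r(i)$. Apply Lemma 2.3 to $z\le\mathbf 1$, using its last bound. A path that meets an untreated vertex first does so at some step $n>r$, and that step goes from a treated vertex to an untreated neighbor. By Lemma 2.2,

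$$
f_i(\mathbf 1)-f_i(z)\le\frac b\varepsilon\sum_{n>r}\ \sum_{|\omega|=n}M^{\mathbf 1}(\omega)\,\mathbf 1\{z_{v_{n-1}}=1,\ z_{v_n}=0\}.
$$

The weights $M^{\mathbf 1}$ do not depend on $z$ or $\Pi$.

Condition on $\Pi$ and on $Z=1$ on $B_r(i)$. The indicator vanishes if its edge is uncut, and otherwise has expectation at most $1-q$. Averaging over $\Pi$ and using (5), the bias in the treated arm is at most

$$
\frac b\varepsilon\,(1-q)\rho\sum_{n>r}(1-\varepsilon)^n=(1-q)\,\frac{b\rho(1-\varepsilon)^{r+1}}{\varepsilon^2}.
$$

For the control arm, apply the first bound of Lemma 2.3 to $\mathbf 0\le z$. The weights are now $M^{\mathbf 0}$, and the same argument gives the factor $q$ in place of $1-q$. Adding the two arms proves (2).

For a general design, each edge $jj'$ satisfies $\Pr(Z_j=1,Z_{j'}=0)\le q(1-q)\rho$. Given $Z_i=1$ this probability is at most $(1-q)\rho$, and given $Z_i=0$ it is at most $q\rho$. These are the only properties of the design used when $r=0$. ∎

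The design contributes the factor $\rho$ to (2), and the analysis contributes $(1-\varepsilon)^r$.

The constant cannot be improved. Take repeated choice on a long cycle, with

$$
p_i(z_i,A)=\varepsilon+bz_i+(1-\varepsilon-b)\mathbf 1\{i+1\in A\}.
$$

With randomly rotated arcs of $1/\rho$ vertices, the bias is

$$
b\sum_{r<n<T}(1-\varepsilon-b)^n\min\{1,(n-r)\rho\}.
$$

Its ratio to the bound in (2) tends to one as $T\to\infty$ and $b,\rho\to0$.

#### 2.3.2 Estimators

Let $\hat\tau_r$ be the Horvitz–Thompson estimator of $\tau_r$, with exposure probabilities computed given $\Pi$. Let $\tilde\tau_r$ be the same expression with $Y_i(\mathbf 1)$ substituted in the treated arm and $Y_i(\mathbf 0)$ in the control arm. Given $\Pi$ and the thresholds, $\tilde\tau_r$ is unbiased for the realized effect

$$
\tau^\circ=\frac1N\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}.
$$

Put $V_r=\mathrm E(\tilde\tau_r-\tau^\circ)^2$. This is the variance that arises when the $r$-hop exposure model is correct.

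**Corollary 2.4.** *For the cluster designs and processes of Theorem 2.1,*

$$
\mathrm E|\hat\tau_r-\tau^\circ|\le \frac{b\rho(1-\varepsilon)^{r+1}}{\varepsilon^2}+\sqrt{V_r}.
$$

*If every cluster has at most $L$ vertices, then $V_0\le L/\{Nq(1-q)\}$.*

*Proof.* Monotonicity gives $\tilde\tau_r\ge\hat\tau_r$. Hence $\mathrm E|\tilde\tau_r-\hat\tau_r|=\tau-\tau_r$, and the triangle inequality gives the bound. For $r=0$, the clusters contribute conditionally independent terms, and the term of cluster $C$ has variance at most $|C|^2/\{N^2q(1-q)\}$. ∎

For example, on a ring lattice with fixed $k$, take $r=\lceil\varepsilon^{-1}\log N\rceil$ and arcs of between $rk$ and $2rk$ vertices. Each ball meets only its own arc and the adjacent ones, so $V_r=O(r/N)$. The error is $O(\sqrt{\log N/N})$, with a constant depending only on $k$, $q$ and $\varepsilon$.

## 3. The probit model

EKU simulate repeated choice with probit rules. We allow the coefficients to vary between vertices:

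$$
p_i(z_i,A)=\Phi\Big(\alpha_i+\beta_iz_i+\gamma_i\frac{|A|}{k_i}\Big),\qquad \beta_i,\gamma_i\ge0. \tag{7}
$$

Here $\Phi$ is the standard normal distribution function, with density $\varphi$. We call the argument of $\Phi$ the *utility*.

For an interval $I$ of positive length, possibly unbounded, let $\mathcal M(I)$ consist of all models (7) with $[\alpha_i,\alpha_i+\beta_i+\gamma_i]\subseteq I$ for every $i$. The network, horizon and initial state are arbitrary. Fix $q\in(0,1)$, and put

$$
c=\sqrt{\pi/2},\qquad\text{so that }\Phi(-c)\approx0.105 .
$$

Exchanging the labels 0 and 1 for both behavior and treatment replaces $\alpha_i$ by $-(\alpha_i+\beta_i+\gamma_i)$, $I$ by $-I$, and $q$ by $1-q$. It leaves $\tau$ and $\tau_r$ unchanged. We call this *reflection*.

### 3.1 When a small cut implies a small bias

**Theorem 3.1.** *The supremum of $\tau-\tau_0$ over $\mathcal M(I)$ and over cluster designs with cut probability at most $\rho$ tends to zero as $\rho\to0$ if and only if*

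$$
\inf I\ge-c\quad\text{or}\quad\sup I\le c .
$$

*If either inequality is strict, then (2) holds for every $r$, with*

$$
b=\frac{\max_i\beta_i}{\sqrt{2\pi}},\qquad
\varepsilon=\frac12-\frac{\max\{0,\ \min(-\inf I,\ \sup I)\}}{\sqrt{2\pi}}. \tag{8}
$$

Necessity already holds with common coefficients on ring lattices. For $\gamma>\sqrt{2\pi}$, let $u_*<0$ solve $\gamma\varphi(u_*)=1$, and set

$$
m_*=\Phi(u_*),\qquad \alpha_*=u_*-\gamma m_* .
$$

The map $m\mapsto\Phi(\alpha_*+\gamma m)$ touches the diagonal from above at $m_*$. It has exactly one other fixed point, $m_+\in(m_*,1)$.

**Theorem 3.2.** *Let $\gamma>\sqrt{2\pi}$ and $0<\Delta<m_+-m_*$. There is $\sigma>0$ with the following property. Take common coefficients $\alpha\in[\alpha_*-\sigma,\alpha_*]$, $\beta>\alpha_*-\alpha$ and $\gamma$, with all vertices initially inactive. For every $r$ and every sufficiently large integer $\ell$, there are $T$ and $k$ such that assigning arcs of $\ell k$ vertices on the ring lattice gives*

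$$
\tau-\tau_r\ge\Delta
$$

*for all sufficiently large multiples $N$ of $\ell k$.*

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 3.1.* First suppose $\inf I>-c$. Let $\varepsilon=\frac12+\min(0,\inf I)/\sqrt{2\pi}$, which is positive. Fix a vertex and its treatment, and write $a=\alpha_i+\beta_iz_i$. Define shares by $a_0(\emptyset)=\Phi(a)$ and, for nonempty $A$,

$$
a_0(A)=\varepsilon,\qquad a_j(A)=\frac{p_i(z_i,A)-\varepsilon}{|A|}. \tag{9}
$$

To check that they diminish, consider

$$
D(u)=\Phi(u)-(u-a)\varphi(u),\qquad D'(u)=(u-a)\,u\,\varphi(u),\qquad u\ge a. \tag{10}
$$

If $a\le0$, the minimum of $D$ is $D(0)=\frac12+a/\sqrt{2\pi}$. If $a>0$, it is $D(a)>\frac12$. In both cases $D\ge\varepsilon$, and in particular $\Phi(a)\ge\varepsilon$. For $s>0$,

$$
\frac{d}{ds}\,\frac{\Phi(a+s)-\varepsilon}{s}=\frac{\varepsilon-D(a+s)}{s^2}\le0 .
$$

So the shares (9) are nonnegative and nonincreasing for every $\gamma_i\ge0$, and Theorem 2.1 applies.

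Reflection handles $\sup I<c$, and taking the better floor gives (8). The boundary cases $\inf I=-c$ and $\sup I=c$ are proved in Appendix A.2.

Finally, suppose $\inf I<-c$ and $\sup I>c$. As $\gamma\downarrow\sqrt{2\pi}$, we have $\alpha_*\to-c$ and $\alpha_*+\gamma\to c$. We can therefore choose $\gamma>\sqrt{2\pi}$ and $\beta>0$ with $[\alpha_*,\alpha_*+\beta+\gamma]\subseteq I$. Theorem 3.2 gives a fixed positive bias for arbitrarily large $\ell$. Rotating the arcs at random leaves the bias unchanged and makes the cut probability at most $1/\ell$. ∎

The failure can be nearly total. As $\gamma\to\infty$, $m_*\to0$ and $m_+\to1$, so the bias can approach one. The simulations of EKU use $\alpha=-1.5$ and $\beta,\gamma\le1$, which lie on the safe side of Theorem 3.1. Their baseline is below $-c$, however. It equals $\alpha_*$ at $\gamma\approx3.3$, where $m_+-m_*\approx0.7$.

### 3.2 Fixed partitions

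An experimenter often has one partition and knows what fraction of edges it cuts. That fraction also controls the bias, with a smaller exponent.

**Theorem 3.3.** *Suppose $\inf I>-c$ or $\sup I<c$, and take $b,\varepsilon$ from (8). Let a fixed partition cut a fraction $\rho$ of the edges, and let $\kappa$ be the ratio of mean degree to minimum degree. Then every model in $\mathcal M(I)$ satisfies*

$$
\tau-\tau_0\le\frac{6b}{\varepsilon}(\kappa\rho)^{\vartheta},\qquad
\vartheta=\frac{\log(1-\varepsilon)}{\log\{\varepsilon(1-\varepsilon)\}}>0 .
$$

*Proof.* After reflection if necessary, use the shares (9). The factor $a_{v_s,v_{s+1}}(X^\omega_s)$ is at most the reciprocal of the number of active inputs of $v_s$. The input $v_{s+1}$ is held active. The other inputs are free, and each is active whenever its threshold is at most $\varepsilon$.

Different steps of a path involve different times, so these thresholds are independent across steps. Since $\mathrm E[1/(1+\mathrm{Bin}(k-1,\varepsilon))]\le1/(\varepsilon k)$, under any assignment

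$$
M(\omega)\le\varepsilon^{-n}\prod_{s<n}\frac1{k_{v_s}} .
$$

The product is the probability of the corresponding simple random walk on $G$. The uniform distribution on vertices is at most $\kappa$ times the stationary distribution. A walk from a uniform vertex therefore crosses a cut edge at any given step with probability at most $\kappa\rho$.

By Lemma 2.3, the bias of a vertex in each arm is at most $b/\varepsilon$ times the mass, under $\pi^{\mathbf 1}$ or $\pi^{\mathbf 0}$, of paths that leave its cluster. Use the random walk bound for the first $R$ steps and (5) for longer paths. Since $\varepsilon\le\frac12$,

$$
\tau-\tau_0\le\frac{2b}\varepsilon\Big\{2\kappa\rho\,\varepsilon^{-R}+(1-\varepsilon)^{R+1}\Big\}.
$$

If $0<\kappa\rho\le1$, take $R=\lfloor\log(\kappa\rho)/\log\{\varepsilon(1-\varepsilon)\}\rfloor$. Both $\kappa\rho\,\varepsilon^{-R}$ and $(1-\varepsilon)^{R+1}$ are then at most $(\kappa\rho)^\vartheta$. If $\rho=0$, let $R\to\infty$. If $\kappa\rho>1$, use $\tau_0\ge0$ and $\tau\le b/\varepsilon$, the latter from Lemma 2.3. ∎

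### 3.3 When clustering cannot increase bias

A bound on the bias does not rank two designs. The ranking that EKU proved for linear models holds throughout $\mathcal M(I)$ only under a stronger condition.

**Theorem 3.4.** *For the bias $\tau-\tau_0$, the following are equivalent.*

1. *The interval $I$ does not meet $(-1,1)$.*
2. *For every model in $\mathcal M(I)$, merging two clusters of a partition never increases the bias.*
3. *For every model in $\mathcal M(I)$, no partition into connected clusters has more bias than independent assignment.*

*Proof.* (1 ⇒ 2.) By reflection, assume $I\subseteq[1,\infty)$. Call a function of binary variables *alternating* if its mixed differences in one, two and three distinct variables are respectively nonnegative, nonpositive and nonnegative. On $I$ we have $\Phi'\ge0$, $\Phi''\le0$ and $\Phi'''(u)=(u^2-1)\varphi(u)\ge0$. Mixed differences of (7) are integrals of these derivatives, so each rule is alternating jointly in treatment and peer behavior.

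We use Theorem 4 of Chen et al. (2018): if $h,g_1,\dots,g_n$ are alternating with values in $[0,1]$, then so is $y\mapsto\mathrm E\,h(\xi_1,\dots,\xi_n)$, where the $\xi_j$ are independent Bernoulli variables with means $g_j(y)$. Apply it backward from time $T$, carrying the treatment variables along unchanged. This shows that each $f_i$ is alternating. By telescoping, $f_i$ also has nonnegative third differences as a function of the cluster assignments.

Now merge clusters $C_1$ and $C_2$, and write $\partial_C$ for the difference in the assignment of cluster $C$. A vertex $i$ in another cluster $C$ contributes $\mathrm E\,\partial_Cf_i$ to $N\tau_0$. The merger changes this by

$$
q(1-q)\,\mathrm E\,\partial_{C_1}\partial_{C_2}\partial_Cf_i\ge0 .
$$

For $i\in C_1\cup C_2$, the contrast now switches both clusters from control to treatment. By monotonicity it cannot decrease. Hence $\tau_0$ does not decrease.

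(2 ⇒ 3.) Any partition is obtained by merging singletons.

(3 ⇒ 1.) Suppose $I$ meets $(-1,1)$. Choose common coefficients with $\beta,\gamma>0$ and $[\alpha,\alpha+\beta+\gamma]\subseteq I\cap(-1,1)$. Take two adjacent hubs and $n$ further vertices, each adjacent to just the two hubs. Let $T=2$, with all vertices initially inactive.

Each non-hub contributes $\mathrm E\,H(m)$ to $N\tau_0$, where $m$ is the fraction of hubs active at time 1 and

$$
H(m)=\Phi(\alpha+\beta+\gamma m)-\Phi(\alpha+\gamma m).
$$

The function $H$ is strictly concave on $[0,1]$, because $\Phi'''<0$ on $(-1,1)$.

Put the hubs in one cluster and leave the other vertices as singletons. The hubs' marginal distributions at time 1 do not change. Their covariance rises from zero to $\nu=q(1-q)\{\Phi(\alpha+\beta)-\Phi(\alpha)\}^2$. Each non-hub's contribution therefore changes by

$$
\nu\,\{H(1)-2H(\tfrac12)+H(0)\}<0,
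$$

which does not depend on $n$. The hubs together gain at most 2. For large $n$, clustering strictly increases the bias. ∎

## 4. Discussion

For monotone binary behavior with independent shocks, strong peer effects alone do not defeat cluster randomization. Under diminishing shares, spontaneous activity ends paths of influence at a geometric rate, so the bias is controlled by the cut and the exposure radius. Variance calculations made under an exposure model then remain useful even when that model is false.

In the probit family, this argument reaches the exact boundary. Beyond it, treated clusters can tip control clusters into a different equilibrium. Theorem 3.2 chooses the horizon and degree after the cut probability and exposure radius, so it rules out a uniform guarantee. It does not say that every model with a wide utility range behaves badly.

Three questions remain open here. The exponent in Theorem 3.3 may be improvable. The expansion uses independent thresholds and does not cover general dependence between shocks. It also uses monotonicity, so behaviors that are strategic substitutes need a different argument.

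## Appendix

### A.1 Invasion on ring lattices: Proof of Theorem 3.2

Write $F(m)=\Phi(\alpha_*+\gamma m)$, and fix $h\in(m_*+\Delta,m_+)$. Then $F(m)\ge m$ on $[0,h]$, with strict inequality at both endpoints.

*A profile that grows under control.* For small $\eta>0$ and $x\in\mathbb R$, define

$$
w(x)=h(1-\eta|x|)_+^2,\qquad \bar w(x)=\frac1{2k}\sum_{0<|j|\le k}w(x+j/k).
$$

Both functions take values in $[0,h]$, and $w$ is $2h\eta$-Lipschitz.

If $1\le|x|\le1/\eta-1$, then $w$ is quadratic on $[x-1,x+1]$, so

$$
F(\bar w(x))\ge\bar w(x)\ge w(x)+h\eta^2/3 .
$$

At any other $x$, the values $w(x)$ and $\bar w(x)$ are both within $4h\eta$ of $0$, or both within $4h\eta$ of $h$. Since $F(0)>0$ and $F(h)>h$, we can fix $\eta$ and then $\sigma>0$, independently of $k$, so that $F(\bar w)\ge w+2\sigma$ everywhere. As $\Phi$ is 1-Lipschitz, every $\alpha\ge\alpha_*-\sigma$ satisfies

$$
\Phi(\alpha+\gamma\bar w(x))\ge w(x)+\sigma\qquad\text{for all }x. \tag{11}
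$$

*Deterministic dynamics.* Extend the assignment $z$ periodically to the integers. Set $y_{j,0}=0$ and

$$
y_{j,t}=\Phi(\alpha+\beta z_j+\gamma\bar y_{j,t-1}),
$$

where $\bar y_{j,t}$ is the average over the $2k$ neighbors of $j$. Under global control, $y_{j,t}\le m_*$ for all $t$, because $\alpha\le\alpha_*$.

Since $\alpha+\beta>\alpha_*$, the function $\Phi(\alpha+\beta+\gamma m)-m$ has a positive minimum on $[0,h]$. The iteration under global treatment therefore exceeds $h$ at some time $t_0$ that does not depend on $k$.

Suppose every vertex within $(t_0+1/\eta)k$ positions of $j_0$ is treated. Influence travels at most $k$ positions per step, so $y_{j,t_0}\ge h$ for $|j-j_0|\le k/\eta$. Thus $y_{j,t_0}\ge w((j-j_0)/k)$ for all $j$.

Next suppose that $y_{j,t}\ge w(j/k-x)$ for all $j$ and some real $x$. Then (11) gives

$$
y_{j,t+1}\ge w(j/k-x)+\sigma\ge w(j/k-x')
$$

for all $j$, whenever $|x'-x|\le v:=\sigma/(2h\eta)$. By induction, whatever the rest of the assignment,

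$$
y_{i,T}\ge h\qquad\text{if }|i-j_0|\le(T-t_0)vk. \tag{12}
$$

*Approximation.* Let $\bar Y_{j,t}$ be the fraction of active neighbors of $j$ in the stochastic process, and put $e_t=\max_j\mathrm E|\bar Y_{j,t}-\bar y_{j,t}|$. Given the past, behaviors at time $t$ are independent. Hence $e_0=0$ and $e_t\le k^{-1/2}+\gamma e_{t-1}$. It follows that

$$
|f_i(z)-y_{i,T}|\le K/\sqrt k,
$$

where $K$ depends only on $T$ and $\gamma$.

*The experiment.* Take $\ell\ge2(t_0+1/\eta)+2$, so that any treated arc contains a suitable $j_0$. Condition on $Z=0$ on $B_r(i)$. For large $N$, consider the first $n$ arcs to the right of $i$ that do not meet this ball. They lie within $\{r+(n+1)\ell\}k$ positions of $i$, and at least one is treated with probability $1-(1-q)^n$.

Choose $T$ with $(T-t_0)v\ge r+(n+1)\ell$. By (12), the bias in the control arm is at least

$$
h\{1-(1-q)^n\}-m_*-2K/\sqrt k .
$$

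Choosing first $n$, then $T$, then $k$ makes this at least $\Delta$. The bias in the treated arm is nonnegative, which completes the proof. ∎

### A.2 The boundary case of Theorem 3.1

By reflection, assume $\inf I\ge-c$. We show that raising every baseline by a small $d\in(0,c)$ changes expected outcomes uniformly little. We then apply the strict case to the raised model.

*A strict form of sublinearity.* For each $\eta\in(0,\frac12)$ there is $g\in(0,1]$ such that

$$
\frac{\Phi(a+\lambda s)}{\Phi(a+s)}\ge\lambda+g\,\mathbf 1\{\lambda\le1-\eta\}
\qquad(a\ge-c,\ s\ge0,\ 0\le\lambda\le1). \tag{13}
$$

The ratio is nondecreasing in $a$ because $\Phi$ is log-concave, so it suffices to take $a=-c$. The function $D$ in (10) is then positive except at $u=0$. Hence $\Phi(-c+s)/s$ is strictly decreasing, and the ratio exceeds $\lambda$ whenever $\lambda<1$.

The gap is uniform on $\lambda\le1-\eta$. For $\lambda\le\Phi(-c)/2$, it is at least $\Phi(-c)/2$. For the remaining $\lambda$, the ratio tends to one uniformly as $s\to\infty$, and compactness handles bounded $s$. This proves (13).

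*Continuity in the baseline.* Fix $z$. Couple the original process $X$ and the raised process $X'$ through common thresholds, so that $X\subseteq X'$. Given the whole trajectory $X'$, the thresholds remain independent. At an active site $v$, the threshold is uniform on $(0,p'_v(X'))$.

Let $L_t$ be the maximum of $\Pr(v\notin X\mid X')$ over trajectories $X'$ and sites $v\in X'$ at time $t$, with $L_0=0$. For such a site, let $\lambda$ be the fraction of its neighbors active in $X'$ at time $t-1$ that are also active in $X$. Put $\lambda=1$ if there are none. Then

$$
x:=\mathrm E[1-\lambda\mid X']\le L_{t-1},\qquad \Pr(\lambda\le1-\eta\mid X')\ge x-\eta .
$$

Let $s$ be the peer term in the utility of $v$ under $X'$, and let $a\ge-c$ be the rest of its utility in the original model. Using $\varphi(0)/\Phi(-c)<4$ and (13),

$$
\Pr(v\in X\mid X')=\mathrm E\Big[\frac{\Phi(a+\lambda s)}{\Phi(a+d+s)}\,\Big|\,X'\Big]\ge1-x+g(x-\eta)-4d .
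$$

Therefore $L_t\le(1-g)L_{t-1}+g\eta+4d$, and so $L_t\le\eta+4d/g$ for every $t$. Raising the baselines thus increases each $f_i(z)$ by at most $\eta+4d/g$.

*Conclusion.* The raised model has diminishing shares with floor $d/\sqrt{2\pi}$, and its direct effects are at most one. Theorem 2.1 now gives, for the original model,

$$
\tau-\tau_0\le2\Big(\eta+\frac{4d}g\Big)+\frac{2\pi\rho}{d^2}.
$$

Let $\rho\to0$, then $d\to0$, and finally $\eta\to0$. ∎
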